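\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,bbm,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lm}{Lemma}[section]
\newtheorem{rmk}{Remark}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\begin{document}
\title[The worst-case cost of surface convection]{The Worst-Case Cost of Surface Convection and a Logarithmic Uniform Control Time for Backward Stochastic Heat Equations with Dynamic Boundary Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the cost of interior null controls for backward stochastic heat equations with dynamic boundary conditions, in any smooth bounded domain of $\R^N$, $N\ge2$. The lower-order terms act on the boundary only: reaction and noise coefficients bounded by $1$, and a time-dependent convection bounded by a large number $M$. For $T\ge1$, we show that the worst-case cost for bounded terminal states lies between $c\exp(e^{-CT}M/\sqrt{\log M})$ and $C\exp(Ce^{-cT}M/\sqrt{\log M})$. For square integrable states, both bounds are multiplied by $M^{N-1}$. Hence no fixed control time makes the cost polynomial in $M$, and the time needed for this is exactly of order $\log M$. The lower bound comes from a decelerating train of hot and cold spots on the boundary. The upper bound comes from an $L^1$ interpolation inequality whose constants do not depend on the convection.
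\end{abstract}
\maketitle

\section{Introduction and main results}
Parabolic equations with dynamic boundary conditions and surface diffusion are null controllable from any interior open set. This was proved in \cite{MMS}, and extended to convection terms in \cite{KM}, to stochastic equations in \cite{BBEM0}, and to stochastic equations with convection in \cite{BBEM,BEMR}. We refer to \cite{BCMO} for the cost of approximate controls and to \cite{CM} for a survey.

These works rely on Carleman estimates, which give upper bounds for the cost. For a surface convection of size $M$, the bound of Baroun, Boulite, Elgrou and Maniar \cite{BBEM} is exponential in $(1+T)M^2$. The optimality of such bounds has been studied for bulk coefficients, see \cite{DZZ}. Large bulk convection has also been studied as a vanishing viscosity problem, where the main question is the time needed for the cost to remain bounded, see \cite{CG,GL,KL,LL}, and \cite{CoG} for a model with a dynamic boundary condition. We are not aware of a published answer to either question for a convection acting along the boundary.

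In this paper, we answer both questions, up to constants, when the bulk equation is the heat equation. We construct convections which keep the cost exponentially large during a time of order $\log M$, and we prove that no convection does essentially worse.

Let $G\subset\R^N$, $N\ge2$, be a bounded connected open set with $C^\infty$ boundary $\Gamma$ and outer normal $\nu$. Let $G_0\Subset G$ be nonempty and open. We write $d(x)=\operatorname{dist}(x,\Gamma)$ and
$$Q=(0,T)\times G,\qquad \Sigma=(0,T)\times\Gamma,\qquad Q_0=(0,T)\times G_0.$$
A pair $(z,z_\Gamma)$ is regarded as one function $z$ on $\overline G$, which carries the measure $d\mathbf m=dx+d\sigma$. The norm of $\mathbb L^q=L^q(\overline G,\mathbf m)$ is denoted by $|\cdot|_q$, and $\mathbb H^1$ consists of the pairs in $H^1(G)\times H^1(\Gamma)$ with $z_\Gamma=z|_\Gamma$. Let $W$ be a real Brownian motion on $(\Omega,\mathcal F,\mathbb P)$, with augmented natural filtration $\{\mathcal F_t\}$. The subscript $\mathcal F$ indicates adapted processes. For a real random variable $X$, we put $\|X\|=(\E X^2)^{1/2}$. The positive constants $c$ and $C$ depend only on $G$ and $G_0$.

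We consider the controlled system
\begin{equation}\label{1.1}
{\small\begin{cases}
dy+\Delta y\,dt=\mathbbm 1_{G_0}u\,dt+Y\,dW(t)&\text{in }Q,\\
dy_\Gamma+(\Delta_\Gamma y_\Gamma-\partial_\nu y)\,dt=(b_1y_\Gamma+b_2\widetilde Y+B_\Gamma\cdot\nabla_\Gamma y_\Gamma)\,dt+\widetilde Y\,dW(t)&\text{on }\Sigma,\\
y_\Gamma=y|_\Gamma&\text{on }\Sigma,\\
y(T)=y_T&\text{in }\overline G.
\end{cases}}
\end{equation}
This is the system of \cite{BBEM} with identity diffusion matrices and no lower-order terms in the bulk. We call the coefficients \emph{$M$-admissible} if they are adapted, $B_\Gamma$ is tangential, and
$$|b_1|\le1,\qquad |b_2|\le1,\qquad |B_\Gamma|\le M\qquad\text{a.e. on }\Omega\times\Sigma.$$
For $q\in\{2,\infty\}$, the \emph{worst-case cost} $\mathcal K_q(T,M)$ is the least constant with the following property: for all $M$-admissible coefficients and all $y_T\in L^2_{\mathcal F_T}(\Omega;\mathbb L^2)$, some $u\in L^2_{\mathcal F}(0,T;L^2(G_0))$ gives $y(0)=0$ and
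$$\E\int_{Q_0}u^2\,dxdt\le\mathcal K_q(T,M)\,\E|y_T|_q^2.$$

Our main result is the following.
\begin{thm}\label{thm1.1}
There exist $c,C,M_0>0$, depending only on $G$ and $G_0$, such that for all $T\ge1$ and $M\ge M_0$, both $\mathcal K=\mathcal K_\infty(T,M)$ and $\mathcal K=M^{1-N}\mathcal K_2(T,M)$ satisfy
\begin{equation}\label{1.2}
c\exp\Big(e^{-CT}\frac{M}{\sqrt{\log M}}\Big)\le\mathcal K\le C\exp\Big(Ce^{-cT}\frac{M}{\sqrt{\log M}}\Big).
\end{equation}
\end{thm}
The order of the uniform control time follows at once.
\begin{cor}
There exist $0<c<C$ such that, for all large $M$:
\begin{enumerate}
\item if $1\le T\le c\log M$, then $\mathcal K_2(T,M)$ and $\mathcal K_\infty(T,M)$ exceed $e^{\sqrt M}$;
\item if $T\ge C\log M$, then $\mathcal K_\infty(T,M)$ and $M^{1-N}\mathcal K_2(T,M)$ lie in $[c,C]$.
\end{enumerate}
\end{cor}
\begin{rmk}
For each fixed $T\ge1$, the term $|B_\Gamma|_\infty^2$ in the exponent of \cite[Theorem 1.1]{BBEM} cannot be replaced by anything of smaller order than $|B_\Gamma|_\infty/\sqrt{\log|B_\Gamma|_\infty}$, in any smooth domain. For system \eqref{1.1}, this order is attained.
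\end{rmk}

The adjoint system of \eqref{1.1} is
\begin{equation}\label{1.3}
{\small\begin{cases}
\partial_tz-\Delta z=0&\text{in }Q,\\
dz_\Gamma-(\Delta_\Gamma z_\Gamma-\partial_\nu z)\,dt=(-b_1z_\Gamma+\dv_\Gamma(z_\Gamma B_\Gamma))\,dt-b_2z_\Gamma\,dW(t)&\text{on }\Sigma,\\
z_\Gamma=z|_\Gamma&\text{on }\Sigma,
\end{cases}}
\end{equation}
with $z(0)\in L^2_{\mathcal F_0}(\Omega;\mathbb L^2)$. By \cite[Theorem 1.2]{BBEM}, for $T>0$, $M\ge1$ and $M$-admissible coefficients,
\begin{equation}\label{1.4}
\E|z(T)|_2^2\le e^{C(1/T+(1+T)M^2)}\,\E\int_{Q_0}z^2\,dxdt.
\end{equation}
From now on, $\widetilde M=M/\sqrt{\log M}$. The exponential lower bound in \eqref{1.2} is given by the following example.
\begin{thm}\label{thm1.2}
There exist $c,C,M_0>0$, depending only on $G$ and $G_0$, with the following property. For $M\ge M_0$ and $1\le T\le c\log M$, there are a deterministic tangential field $B_\Gamma$ with $|B_\Gamma|\le M$ and a deterministic solution of \eqref{1.3} with $b_1=b_2=0$ such that $z(T)\ne0$ and
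$$|z(T)|_1^2\ge M^N\exp\big(e^{-CT}\widetilde M\big)\int_{Q_0}z^2\,dxdt.$$
\end{thm}
The upper bound is given by the following observability inequality.
\begin{thm}\label{thm1.3}
There exist $c,C,M_0>0$, depending only on $G$ and $G_0$, such that for $T\ge1$, $M\ge M_0$ and $M$-admissible coefficients, every solution of \eqref{1.3} satisfies
$$\E|z(T)|_1^2+M^{1-N}\,\E|z(T)|_2^2\le C\exp\big(Ce^{-cT}\widetilde M\big)\,\E\int_{Q_0}z^2\,dxdt.$$
\end{thm}
\begin{rmk}
The two theorems reflect one mechanism. A boundary temperature oscillating with time frequency $n^2$ is damped by a factor $e^{-cn}$ before it reaches $G_0$; this is the classical skin effect. The exchange with the bulk makes such a state decay at a rate of order $n$. If $n$ is constant, the decay wins after a fixed time. If $n(t)=n(0)e^{-\Lambda t}$, the total decay after time $t$ is only $e^{-Cn(t)/\Lambda}$, so the damping wins for large $\Lambda$. Finally, spots of opposite signs can be kept apart at distance $\log M/M$ and moved at speed $M$, which gives $n^2\approx M^2/\log M$.
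\end{rmk}
\begin{rmk}
The field in Theorem \ref{thm1.2} depends on time and is only required to be bounded. We make no optimality claim for stationary or divergence-free fields. We do not identify the best rate in the factor $e^{-cT}$, and we do not prove Theorem \ref{thm1.3} with lower-order terms in the bulk.
\end{rmk}

Several ideas in the proofs are borrowed. Building a solution first and reading off the coefficient is the approach of Meshkov \cite{Me}. Our Carleman weight is that of Fursikov and Imanuvilov \cite{FI}, with an additional convex term in the spirit of \cite{KT}. The iteration of dissipation against observation goes back to Lebeau and Robbiano \cite{LR}. The functional $\int g^2/f$ in Lemma \ref{lm2.2} is a relative entropy as in \cite{MMP}. An $L^1$ observability estimate for nonnegative solutions was used by Le Balc'h \cite{LB}; here the solutions change sign.

Section \ref{sec2} collects the basic estimates for \eqref{1.3}. Section \ref{sec3} contains the construction which proves Theorem \ref{thm1.2}. In Section \ref{sec4}, we derive an $L^1$ interpolation inequality from a Carleman estimate and obtain Theorem \ref{thm1.3}. Theorem \ref{thm1.1} is deduced in Section \ref{sec5}.

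\section{Well-posedness and preliminary estimates}\label{sec2}
\subsection{Deterministic estimates}
Let $p_D$ be the kernel of the Dirichlet heat semigroup $e^{s\Delta_D}$ in $G$. For $0<s\le1$, it is bounded above and below by expressions of the form
$$C\min\{1,d(x)d(y)/s\}\,s^{-N/2}e^{-c|x-y|^2/s},$$
with different constants on the two sides, see \cite{Cho,Zh}. Hence the Poisson kernel $\Pi(s,x,y)=-\partial_{\nu(y)}p_D(s,x,y)$ has two-sided bounds of the form $Cd(x)s^{-(N+2)/2}e^{-c|x-y|^2/s}$. In particular,
\begin{gather}
0\le\Pi\le Cs^{-(N+1)/2}e^{-c|x-y|^2/s},\qquad \int_G\Pi\,dx\ge cs^{-1/2},\label{2.1}\\
\int_{\{d<r\}}\Pi\,dx\le C\min\{s^{-1/2},r^2s^{-3/2}\},\qquad\int_{\{d<r\}}p_D\,dx\le Cr^2s^{-1}.\label{2.2}
\end{gather}
The kernel $p_\Gamma$ of $e^{s\Delta_\Gamma}$ satisfies $p_\Gamma(s,y,y')\ge cs^{-(N-1)/2}e^{-C|y-y'|^2/s}$ for $s\le1$ and $|y-y'|\le c$. Also, $\|\nabla_\Gamma^je^{s\Delta_\Gamma}g\|_{L^\infty}\le Cs^{-j/2}\|g\|_{L^\infty}$ for $s\le1$ and $j\le2$. For $x$ near $\Gamma$, we denote by $\bar x$ the nearest point of $\Gamma$.

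Let $S(s)$ be the semigroup of \eqref{1.3} with $b_1=b_2=0$ and $B_\Gamma=0$. It is the symmetric Markov semigroup of the form $\int_G|\nabla z|^2+\int_\Gamma|\nabla_\Gamma z_\Gamma|^2$ on $\mathbb H^1$, and it is holomorphic for $\re s>0$. The Sobolev embedding $\mathbb H^1\subset\mathbb L^{2(N+1)/(N-1)}$ implies (see \cite[Section 2.4]{Da})
\begin{equation}\label{2.3}
|S(s)F|_\infty\le C\min\{1,\re s\}^{-N}|F|_2.
\end{equation}
Put $d_0=\frac12\operatorname{dist}(G_0,\Gamma)$.
\begin{lm}\label{lm2.1}
There exists $\vartheta\in(0,\pi/4)$ such that the following hold.
\begin{enumerate}
\item[(i)] For $0<s\le1$ and $q\in\{1,\infty\}$,
$$\|(S(s)(0,g))_\Gamma-e^{s\Delta_\Gamma}g\|_{L^q(\Gamma)}\le C\sqrt s\,\|g\|_{L^q(\Gamma)}.$$
\item[(ii)] For $|\arg s|\le\vartheta$ and $0<|s|\le1/2$,
$$\|(S(s)F)_\Gamma\|_{L^\infty(\Gamma)}\le C|s|^{-1/10}\big(\|F_\Gamma\|_{L^\infty(\Gamma)}+|s|^{1/2}\|F\|_{L^\infty(G)}\big).$$
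\item[(iii)] If $F$ is supported in $\{d\le d_0\}$ and $|\arg s|\le\vartheta$, then
$$\|S(s)F\|_{L^2(G_0)}\le e^{-c/|s|}|F|_2.$$
\end{enumerate}
\end{lm}
\begin{proof}
(i) With a cutoff $\chi$ equal to $1$ near $0$, set
$$v(s,x)=\chi(d(x))\operatorname{erfc}\big(d(x)/(2\sqrt s)\big)\,(e^{s\Delta_\Gamma}g)(\bar x).$$
In the coordinates $(\bar x,d)$, the operator $\Delta-\partial_d^2-\Delta_\Gamma$ is a bounded multiple of $\partial_d$ plus $d$ times a tangential operator of order two. Hence $(\partial_s-\Delta)v$ in $G$ and $(\partial_s-\Delta_\Gamma+\partial_\nu)v$ on $\Gamma$ are bounded by $Cs^{-1/2}\|g\|_{L^\infty}$. Since $v(s)\to(0,g)$ in $\mathbb L^2$ as $s\to0$, Duhamel's formula gives the case $q=\infty$. The case $q=1$ follows by symmetry.

(ii) By (i), $S(s)(1,0)=1-S(s)(0,1)\le C\sqrt s$ on $\Gamma$. By positivity, (ii) thus holds for real $s\le1$ without the factor $|s|^{-1/10}$. For complex $s$, put $s_0=\re s$ and normalize $\|F_\Gamma\|_{L^\infty}+s_0^{1/2}\|F\|_{L^\infty(G)}=1$. The holomorphic function $(S(\cdot)F)_\Gamma$ is bounded by $Cs_0^{-N-1}$ on the disc of center $s_0$ and radius $s_0/2$, by \eqref{2.3}. It is bounded by $C$ on the real diameter. The two-constants theorem in a half disc gives the bound $Cs_0^{-C\vartheta}$ at $s$. We take $\vartheta$ small.

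(iii) Let $v(s)=S(se^{i\alpha})F$ with $|\alpha|\le\pi/4$, and let $\kappa>0$. Testing the equation with $e^{2\kappa d}v$ gives $\frac d{ds}|e^{\kappa d}v|_2^2\le3\kappa^2|e^{\kappa d}v|_2^2$. Hence $\|v(s)\|_{L^2(G_0)}\le e^{-\kappa d_0+3\kappa^2s/2}|F|_2$, and we take $\kappa=d_0/(3s)$.
\end{proof}

\subsection{Estimates for the adjoint system}
Let the coefficients be $M$-admissible, with $M\ge1$. System \eqref{1.3} has a unique solution in $L^2_{\mathcal F}(\Omega;C([0,T];\mathbb L^2))\cap L^2_{\mathcal F}(0,T;\mathbb H^1)$, and the same holds from any initial time, see \cite{BBEM,Pa}. It\^o's formula applies to integral functionals whose integrands are $C^2$ with bounded second derivatives \cite{Pa}. Applied to approximations of $(z^-)^2$, it shows that nonnegative data give nonnegative solutions. Since almost every path solves the heat equation in $G$, we also have
\begin{equation}\label{2.4}
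z(t)=e^{h\Delta_D}z(t-h)+\int_0^h\!\!\int_\Gamma\Pi(s,\cdot,y)z_\Gamma(t-s,y)\,d\sigma(y)ds\quad\text{in }G.
\end{equation}
We use the notation
$$X_G(t)=\int_G|z(t)|\,dx,\qquad X_\Gamma(t)=\int_\Gamma|z_\Gamma(t)|\,d\sigma,\qquad X=X_G+X_\Gamma,$$
and we put $\X(t)=\|X(t)\|$ and $\X_G(t)=\|X_G(t)\|$.

For $t_1\le t_2$, let $f^\pm$ be the solutions of \eqref{1.3} which start at time $t_1$ from the positive and negative parts $z(t_1)^\pm$. Then $z=f^+-f^-$ and $f^\pm\ge z^\pm$. The mass lost by cancellation is measured by
$$D(t_1,t_2)=\int_{\overline G}\min\{f^+(t_2),f^-(t_2)\}\,d\mathbf m.$$
\begin{lm}\label{lm2.2}
Let $s=t_2-t_1\in[0,1]$ and $D=D(t_1,t_2)$. Then
\begin{gather}
\X(t_2)^2+4\E[DX(t_2)]+4\E D^2\le e^{3s}\X(t_1)^2,\label{2.5}\\
\E[X(t_1)X(t_2)]\ge\X(t_2)^2-C\sqrt s\,\X(t_1)^2.\label{2.6}
\end{gather}
Moreover, with $A_+=\{z_\Gamma(t_2)>0\}$ and $A_-=\Gamma\setminus A_+$,
\begin{equation}\label{2.7}
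\Big\|\int_{A_\mp}e^{s\Delta_\Gamma}\big(z_\Gamma(t_1)^\pm\big)\,d\sigma\Big\|\le Ce^{M^2s/4}\big(\X(t_1)\|D\|\big)^{1/2}+C\sqrt s\,\X(t_1).
\end{equation}
\end{lm}
\begin{proof}
Let $V=|f^++f^-|_1$. Then $V(t_1)=X(t_1)$ and $V(t_2)=X(t_2)+2D$. Testing \eqref{1.3} with the constant $1$ gives $dV=\beta_1dt+\beta_2dW$ with $|\beta_i|\le V$. Hence
$$\E V(t_2)^2\le e^{3s}\X(t_1)^2,\qquad\|V(t_2)-X(t_1)\|\le C\sqrt s\,\X(t_1).$$
The first bound is \eqref{2.5}. The second gives \eqref{2.6}, because $X(t_2)^2\le V(t_2)X(t_2)$.

We prove \eqref{2.7} for the upper signs. Let $f$ be the solution starting from $f_0=\min\{z(t_1)^+,k\}$, where $k>0$, and let $g(t)=S(t-t_1)f_0$. Thus $0\le f\le f^+$ and $0\le g\le k$. For $\varepsilon>0$, put
$$\zeta=\frac g{f+\varepsilon},\qquad I=\int_{\overline G}\frac{g^2}{f+\varepsilon}\,d\mathbf m.$$
Reading $\nabla$ as $\nabla_\Gamma$ on $\Gamma$, It\^o's formula gives
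\begin{align*}
dI={}&-2\int_{\overline G}(f+\varepsilon)|\nabla\zeta|^2d\mathbf m\,dt+\int_\Gamma b_2f\zeta^2\,d\sigma\,dW\\
&+\int_\Gamma\Big(2f\zeta B_\Gamma\cdot\nabla_\Gamma\zeta+b_1f\zeta^2+\frac{b_2^2f^2\zeta^2}{f+\varepsilon}\Big)d\sigma\,dt.
\end{align*}
By Young's inequality, the drift is at most $(M^2/2+2)I$. The coefficient of $dW$ is at most $I$ in modulus. Therefore $\|I(t_2)\|\le e^{(M^2+5)s/2}\X(t_1)$. On $A_-$ we have $f(t_2)\le f^+(t_2)\le f^-(t_2)$, so
$$\Big(\int_{A_-}g(t_2)\,d\sigma\Big)^2\le I(t_2)\int_{A_-}(f(t_2)+\varepsilon)\,d\sigma\le I(t_2)(D+C\varepsilon).$$
We take expectations and let $\varepsilon\to0$, then $k\to\infty$. Since $S(s)z(t_1)^+\ge S(s)(0,z_\Gamma(t_1)^+)$, Lemma \ref{lm2.1}(i) with $q=1$ yields \eqref{2.7}.
\end{proof}

In the rest of the paper, $\theta=1/8$.
\begin{lm}\label{lm2.3}
We have $\E|z(t+\theta)|_2^2\le CM^{N-1}\X(t)^2$.
\end{lm}
\begin{proof}
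We take the initial time to be $0$ and normalize $\X(0)=1$. Let $t\in[\theta/2,\theta]$ and let $r$ be small. By \eqref{2.1} and \eqref{2.4} with $h=\theta/2$,
$$\sup_x\int_{B(x,r)\cap G}|z(t)|\le Cr^NX(t-h)+C\int_0^h\min\{s^{-1/2},r^Ns^{-(N+1)/2}\}X(t-s)\,ds.$$
By \eqref{2.5}, the right-hand side has norm at most $Cr$ in $L^2(\Omega)$. Put $\mathcal E=\E|z|_2^2$ and $\mathcal G=\E(\int_G|\nabla z|^2+\int_\Gamma|\nabla_\Gamma z_\Gamma|^2)$. Poincar\'e's inequality on cells of size $r$ in $G$ and in $\Gamma$ gives
$$\mathcal E\le Cr^2\mathcal G+Cr^{1-N}\E X_\Gamma^2+Cr^{-N}\E\Big[X_G\sup_x\int_{B(x,r)\cap G}|z|\Big]\le Cr^2\mathcal G+Cr^{1-N}.$$
Optimizing in $r$, we get $\mathcal G\ge c\,\mathcal E^{1+2/(N-1)}$ whenever $\mathcal E\ge C$. The energy identity gives $\mathcal E'\le-\mathcal G+(M^2+3)\mathcal E$. Hence, on $[\theta/2,\theta]$, we have $\mathcal E'\le-c\,\mathcal E^{1+2/(N-1)}$ whenever $\mathcal E\ge CM^{N-1}$. This implies $\mathcal E(\theta)\le CM^{N-1}$.
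\end{proof}

\section{Decelerating surface waves and proof of Theorem \ref{thm1.2}}\label{sec3}
We prescribe a surface flux $J$ and solve the system with the source $\dv_\Gamma J$ in place of the convection term. We then show that $|J|\le M|z_\Gamma|$, so that $B_\Gamma=J/z_\Gamma$ is admissible.

\subsection{The profiles}
Let $\xi=(\xi_1,\xi')\in(\R/2\pi\mathbb Z)\times\R^{N-2}$. A function is called \emph{antiperiodic} if it changes sign under $\xi_1\mapsto\xi_1+\pi$. On such functions, the operator
$$H_P=-P\partial_{\xi_1}-\Delta_\xi$$
has symbol $k^2+|\zeta|^2-ikP$, with $k$ odd and $\zeta\in\R^{N-2}$. Its powers are defined with the principal branch. When $N=2$, the variable $\xi'$ is absent and all factors depending on it are equal to $1$.

In the next lemma, $\rho$ describes a hot and a cold spot, and $\mu$ describes where they release heat. The heat is released at the front edge, so that the resulting temperature has the sign of each spot on the whole of that spot.
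\begin{lm}\label{lm3.1}
Let $M$ be large and $P_*\ge\log M$. There exist a compact set $\mathcal B\subset(-3\pi/4,\pi/4)\times\{|\xi'|<2\}$, smooth real functions $\rho,\mu$ and a vector field $\mathbf j$, all antiperiodic and supported in $\mathcal B\cup(\mathcal B+(\pi,0))$, such that:
\begin{enumerate}
\item[(i)] $\rho\ge0$ on $\mathcal B$, $\int_{\mathcal B}\rho\ge c$, and $|\nabla\rho|\le C(|\rho|\log M+M^{-2})$;
\item[(ii)] $\rho-\mu=\dv\mathbf j$ and $|\mathbf j|\le C$;
\item[(iii)] $|\partial^\alpha\rho|+|\partial^\alpha\mu|\le C_\alpha P_*^{3|\alpha|+3}$ for every multi-index $\alpha$;
\item[(iv)] for $\log M\le P\le P_*$, we have $PH_P^{-1}\mu\ge c$ on $\mathcal B$, and $|H_P^{-1/2}\rho|\le CP^{-1/2}$ everywhere.
\end{enumerate}
The constants do not depend on $M$, $P$ or $P_*$.
\end{lm}
\begin{proof}
We define the objects for $-3\pi/4<\xi_1<\pi/4$ and extend them antiperiodically. Let $B'$ be the closed unit ball of $\R^{N-2}$, let $\mathcal B_0=[-\pi/2,0]\times B'$, and put $\varepsilon=P_*^{-3}$. Let $\mathcal B$ be the closed $\varepsilon$-neighborhood of $\mathcal B_0$. A superscript $\varepsilon$ denotes convolution with a standard mollifier of radius $\varepsilon$.

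Take a smooth nonincreasing $\chi$, equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. With $r=9|\xi-(-\pi/4,0)|^2$, set
$$\rho=\frac{\chi(r)}{1+M^{2(r-1)}},\qquad\mu_0=\delta_0(\xi_1)\mathbbm 1_{B'}(\xi'),\qquad\mu=\kappa\mu_0^\varepsilon,\qquad\kappa=\frac1{|B'|}\int_{\mathcal B_0}\rho.$$
Then $c\le\kappa\le C$, and (i) and (iii) follow by differentiation.

For (ii), note that
$$\tfrac2\pi\mathbbm 1_{\mathcal B_0}-\mu_0=\partial_{\xi_1}\big[(1+2\xi_1/\pi)\mathbbm 1_{\mathcal B_0}\big].$$
We mollify this identity and multiply it by $\kappa$. The remaining function $\rho-\frac{2\kappa}\pi\mathbbm 1_{\mathcal B_0}^\varepsilon$ is uniformly bounded and has zero integral on the convex set $\mathcal B$. Bogovskii's formula (a primitive, if $N=2$) writes it as the divergence of a uniformly bounded field supported in $\mathcal B$.

We turn to (iv). Let $V(s,\xi')=e^{s\Delta_{\xi'}}\mathbbm 1_{B'}$. The function $w=PH_P^{-1}\mu_0$ is
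\begin{equation}\label{3.1}
w(\xi)=\frac P\pi\sum_{k\text{ odd}}e^{ik\xi_1}\int_0^\infty e^{-s(k^2-ikP)}V(s,\xi')\,ds.
\end{equation}
The $k$-th term is $O(Pk^{-2})$ and its gradient is $O(P|k|^{-1})$. So the $C^{1/2}$ seminorm of $w$ is at most $CP$. The antiperiodic solution of $-Pw_0'-w_0''=P(\delta_0-\delta_\pi)$ is given by
$$w_0(\xi_1)=\frac12-\frac{e^{-P(\xi_1+\pi)}}{1+e^{-P\pi}},\qquad-\pi\le\xi_1\le0.$$
Put $U(s,\xi_1)=(e^{s\partial_{\xi_1}^2}w_0)(\xi_1+Ps)$. Then $|U|\le1/2$. Since $w_0$ has mean zero, there is an absolute constant $s_0$ such that $|U|\le1/4$ for $s\ge s_0$.

Let $|\xi'|<1$. Then $V(0,\xi')=1$, and $V(\cdot,\xi')$ is nonincreasing because $B'$ is star-shaped with respect to $\xi'$. Integrating by parts in \eqref{3.1}, we obtain for $-\pi/2\le\xi_1\le0$
\begin{align*}
w=w_0+\int_0^\infty U\,\partial_sV\,ds&\ge\tfrac12-e^{-P\pi/2}-\tfrac12\big(1-V(s_0,\xi')\big)-\tfrac14V(s_0,\xi')\\
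&=\tfrac14V(s_0,\xi')-e^{-P\pi/2}\ge c.
\end{align*}
It follows that $w^\varepsilon\ge c-CP\varepsilon^{1/2}\ge c/2$ on $\mathcal B$, which is the first claim.

For $\re\lambda>0$, the operator $(\lambda-\Delta_{\xi'})^{-1/2}$ has norm at most $C|\lambda|^{-1/2}$ on $L^\infty$. To see this, rotate the contour in $\pi^{-1/2}\int_0^\infty s^{-1/2}e^{-\lambda s}e^{s\Delta_{\xi'}}ds$ to $\arg s=-\frac12\arg\lambda$. The total variation of $\rho(\cdot,\xi')$ is at most $4$, so its Fourier coefficients are $O(1/|k|)$. Therefore $|H_P^{-1/2}\rho|\le C\sum_k|k|^{-1}(|k|P)^{-1/2}\le CP^{-1/2}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm1.2}}
We will fix three constants $L,\Lambda,C_1\ge1$, depending only on $G$ and $G_0$. Below, $c$ and $C$ are independent of these three, while $C'$ may depend on them. The number $M$ is taken large at the end.

\smallskip\noindent\textbf{Step 1. Coordinates and parameters.}
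Choose a smooth simple closed curve in $\Gamma$, of length $l$: a component of $\Gamma$ if $N=2$, and a small circle in a chart if $N\ge3$. Near it, take Fermi coordinates $(x_1,x')\in(\R/l\mathbb Z)\times\R^{N-2}$ on $\Gamma$. If $N\ge3$, replace $x_2$ by the primitive in $x_2$ of the surface density which vanishes at $x_2=0$. Then $d\sigma=dx_1dx'$, and the metric is Euclidean on $\{x'=0\}$. In $G$, we use the coordinates of $\bar x$ and $x_N=d(x)$.

In these coordinates, $\dv_\Gamma$ is the flat divergence. The operators $\Delta$ and $\Delta_\Gamma$ differ from the flat Laplacians by operators $\mathcal Q$ and $\mathcal Q_\Gamma$, whose second-order coefficients are $O(|x'|+x_N)$ and whose first-order coefficients are bounded.

Put $P_*=e^{2\Lambda T}\log M$ and assume
\begin{equation}\label{3.2}
P_*^{C_0}\le M^{1/4},
\end{equation}
where $C_0=C_0(N)\ge1$ is the exponent in \eqref{3.7} below. This holds for $T\le\log M/(16C_0\Lambda)$ and large $M$. Choose $R\in[C_1P_*/M,2C_1P_*/M]$ such that $l/(2\pi R)$ is an integer, and define
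$$n(t)=\frac{\sqrt{P_*}}Re^{-\Lambda t},\qquad P(t)=R^2n(t)^2,\qquad\phi(t)=-\frac{n(t)^2}{2\Lambda},\qquad a(t)=e^{Ln(t)/\Lambda}.$$
Then $\phi'=n^2$ and $a'=-Lna$. On $[0,T]$ we have
$$\log M\le P\le P_*,\qquad M^{2/3}\le R^{-1}\le n\le M,\qquad a\ge1.$$
We use the moving variables
$$\xi_1=x_1/R-\phi(t),\qquad\xi'=x'/R,\qquad\xi_N=x_N/R.$$

\smallskip\noindent\textbf{Step 2. An approximate solution.}
With $P=P(t)$, set
$$Z_1=LR\sqrt P\,H_P^{-1}\mu-RH_P^{-1/2}\rho,\qquad Z=e^{-\xi_NH_P^{1/2}}(\rho+Z_1).$$
By Lemma \ref{lm3.1}(iv), $Z_1\ge(cL-C)/n$ on $\mathcal B$. We fix $L$ so that
\begin{equation}\label{3.3}
Z_1\ge1/n\quad\text{on }\mathcal B,\qquad0\le t\le T.
\end{equation}
Let $\chi(x',x_N)$ be a fixed cutoff, supported in the coordinate patch and in $\{x_N\le d_0\}$. We take it equal to $1$ near the curve and independent of $x_N$ near $x_N=0$. Define $z^0=a\chi Z$. It is smooth and real, and it vanishes on $G_0$.

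Since $H_PZ=\partial_{\xi_N}^2Z$, we have
\begin{equation}\label{3.4}
(\partial_t-\Delta)z^0=aF,\qquad F=\chi(\dot Z-LnZ-\mathcal QZ)-[\Delta,\chi]Z,
\end{equation}
where the dot is the time derivative at fixed $(\xi,\xi_N)$. On $\Gamma$, we have $\chi=1$ on the supports of $\rho$, $\mu$ and $\mathbf j$, and
\begin{align*}
(\partial_t-\Delta_\Gamma)(a\rho)&=-Lna\rho-a\dv_\Gamma\big(Rn^2\rho\,\partial_{x_1}+\nabla_\Gamma\rho\big),\\
R^{-2}H_PZ_1&=Ln\mu-R^{-1}H_P^{1/2}\rho,\\
\partial_\nu z^0&=a\chi R^{-1}H_P^{1/2}(\rho+Z_1).
\end{align*}
The terms with $H_P^{1/2}\rho$ cancel, and $\rho-\mu=\dv_\Gamma(R\,\mathbf j)$. Therefore
\begin{equation}\label{3.5}
(\partial_t-\Delta_\Gamma+\partial_\nu)z^0=\dv_\Gamma J+aF_\Gamma,
\end{equation}
where
\begin{align}
J&=-a\big(Rn^2\rho\,\partial_{x_1}+\nabla_\Gamma\rho+LnR\,\mathbf j\big),\label{3.6}\\
F_\Gamma&=\chi\big(\dot Z_1-LnZ_1+R^{-1}H_P^{1/2}Z_1-\mathcal Q_\Gamma Z_1\big)-[\Delta_\Gamma,\chi]Z_1.\notag
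\end{align}

We estimate the errors for complex times. Put $s_*=1/(10\Lambda)$ and
$$\mathcal D=\{t\in\mathbb C:\ -s_*\le\re t\le T,\ |\im t|\le s_*\}.$$
On $\mathcal D$ we have $|\arg P|\le1/5$ and $1\le|P|\le2P_*$. The symbol of $H_P$ then has argument in $[-3\pi/4,3\pi/4]$, and its modulus lies between $c(k^2+|\zeta|^2)$ and $CP_*(k^2+|\zeta|^2)$. In particular, its square root has real part at least $c$. By Lemma \ref{lm3.1}(iii) and Fourier inversion, the functions
$$Z,\quad\dot Z,\quad R^{-1}Z_1,\quad R^{-1}\dot Z_1,\quad R^{-1}H_P^{1/2}Z_1$$
are holomorphic in $t$, smooth in $(\xi,\xi_N)$, and rapidly decreasing in $(\xi',\xi_N)$. Each of their Schwartz seminorms is bounded by $C'$ times a power of $P_*$, and this power depends only on $N$ and on the seminorm.

In the variables $(\xi,\xi_N)$, each of $\mathcal Q$, $\mathcal Q_\Gamma$, $[\Delta,\chi]$, $[\Delta_\Gamma,\chi]$ is $R^{-1}$ times an operator of order at most two with coefficients $O(1+|\xi'|+\xi_N)$. Also, $n=R^{-1}\sqrt P$. We expand $Z$ and $Z_1$ in Fourier series in $\xi_1$ and obtain
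$$(F,F_\Gamma)(t)=\sum_{k\text{ odd}}e^{-ik\phi(t)}F_k(t).$$
Here the maps $F_k:\mathcal D\to\mathbb L^\infty$ are holomorphic, their values are supported in $\{d\le d_0\}$, and, for some $C_0=C_0(N)$,
\begin{equation}\label{3.7}
\sum_k\sup_{\mathcal D}\big(R\|F_k\|_{L^\infty(G)}+\|F_k\|_{L^\infty(\Gamma)}\big)\le C'P_*^{C_0}\le C'M^{1/4}.
\end{equation}

\smallskip\noindent\textbf{Step 3. An exact correction.}
Let $\vartheta$ be as in Lemma \ref{lm2.1} and put $s_k=s_*e^{i\vartheta\operatorname{sgn}k}$. For $t\in[0,T]$, define
$$v_k(t)=\int_{-s_k}^tS(t-t')\,a(t')e^{-ik\phi(t')}F_k(t')\,dt'$$
along the broken line through $-s_k$, $0$, $t$. By Duhamel's formula, $v_k$ solves the system without lower-order terms and with the source $ae^{-ik\phi}F_k$. By Cauchy's theorem, we may instead use the broken line through $-s_k$, $t-s_k$, $t$. On this line $k\im t'\le0$. Since $\im\phi(t')=n(\re t')^2\sin(2\Lambda\im t')/(2\Lambda)$, we get
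\begin{equation}\label{3.8}
|a(t')e^{-ik\phi(t')}|\le a(\re t')\exp\big(-\tfrac12n(\re t')^2|\im t'|\big).
\end{equation}

On the horizontal segment, $|\im t'|=s_*\sin\vartheta$ and $n(\re t')\ge M^{2/3}$, so \eqref{3.8} is at most $e^{-M}$. Also, $\re(t-t')\ge s_*\cos\vartheta$ there. By \eqref{2.3} and \eqref{3.7}, the horizontal segments contribute at most $M^{-2}$ to $\sum_k|v_k(t)|_\infty$.

On the other segment, $t'=t-se^{\pm i\vartheta}$ with $0<s\le s_*$. There $a(\re t')\le a(t)e^{2Ln(t)s}$, so \eqref{3.8} is at most $a(t)e^{-cn(t)^2s}$. Put $v=\re\sum_kv_k$. By Lemma \ref{lm2.1}(ii), \eqref{3.7} and $nR\ge1$,
\begin{align}
\|v_\Gamma(t)\|_{L^\infty(\Gamma)}&\le M^{-2}+C'M^{1/4}a\int_0^\infty s^{-1/10}(1+s^{1/2}R^{-1})e^{-cn^2s}\,ds\notag\\
&\le M^{-2}+C'M^{1/4}a\,n^{-9/5}\le\frac{a}{2n}.\label{3.9}
\end{align}
By Lemma \ref{lm2.1}(iii),
$$\|v(t)\|_{L^2(G_0)}\le1+M^2a\sup_{s>0}e^{-c/s-cn^2s}\le1+M^2e^{(L/\Lambda-c_0)n(t)},$$
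where $c_0>0$ depends only on $G$ and $G_0$. We fix $\Lambda=\max\{1,L/c_0\}$. Then $z=z^0-v$ satisfies
\begin{equation}\label{3.10}
\int_{Q_0}z^2\,dxdt\le M^5.
\end{equation}

\smallskip\noindent\textbf{Step 4. The convection.}
By \eqref{3.4} and \eqref{3.5}, $z$ is a weak solution of
$$\partial_tz=\Delta z\ \text{ in }Q,\qquad\partial_tz_\Gamma-\Delta_\Gamma z_\Gamma+\partial_\nu z=\dv_\Gamma J\ \text{ on }\Sigma.$$
The flux $J$ vanishes unless $\xi\in\mathcal B\cup(\mathcal B+(\pi,0))$. On that set, \eqref{3.3}, \eqref{3.9} and antiperiodicity give
\begin{equation}\label{3.11}
|z_\Gamma|\ge a\Big(|\rho|+\frac1{2n}\Big).
\end{equation}
Define $B_\Gamma=J/z_\Gamma$ there, and $B_\Gamma=0$ elsewhere. By \eqref{3.6} and Lemma \ref{lm3.1}(i), (ii),
$$|B_\Gamma|\le C\Big(LRn^2+\frac{\log M}R+\frac{n}{RM^2}\Big)\le\frac{CLP_*}R\le\frac{CL}{C_1}M.$$
We fix $C_1$ so that $|B_\Gamma|\le M$. Then $z$ solves \eqref{1.3} with $b_1=b_2=0$.

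Finally, \eqref{3.11} and Lemma \ref{lm3.1}(i) give $|z(T)|_1\ge cR^{N-1}a(T)\ge M^{-N}a(T)$. Since $n(T)\ge M^{2/3}$, we have $a(T)\ge M^{3N+5}$ for large $M$. By \eqref{3.10},
$$|z(T)|_1^2\ge M^Ne^{Ln(T)/\Lambda}\int_{Q_0}z^2\,dxdt,\qquad n(T)=\frac{\sqrt{\log M}}R\ge\frac{e^{-2\Lambda T}}{2C_1}\widetilde M.$$
As $T\ge1$, the constant factors in the exponent can be absorbed into $e^{-CT}$. Theorem \ref{thm1.2} is proved.\qed

\section{Carleman estimate, interpolation inequality and proof of Theorem \ref{thm1.3}}\label{sec4}
\subsection{A Carleman estimate and its $L^1$ consequence}
Fix nonempty open sets $G_1\Subset G_2\Subset G_0$. By \cite[Lemma 1.1]{FI} and the smoothness of $\Gamma$, there is $\psi\in C^\infty(\overline G)$ which is positive in $G$, vanishes on $\Gamma$, and has no critical point in $\overline G\setminus G_1$. We normalize it so that $\psi\le1$ and $|\nabla\psi|\le1$. Then $cd\le\psi\le d$.
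\begin{lm}\label{lm4.1}
There exist $\lambda,K_0\ge2$ and $C>0$ with the following property. Let $K\ge K_0$, $0<r<1$ and $\tau\ge K/r$, and put
$$\varphi(s)=\tau e^{\lambda s}-K\log s,\qquad\Phi=\varphi(\psi).$$
Then $\tau\le\varphi'\le C\tau$ on $[r,1]$, and every $v\in C_c^\infty(\R\times(\{\psi>r\}\setminus\overline{G_1}))$ satisfies
\begin{equation}\label{4.1}
\iint(\tau+K\psi^{-2})e^{2\Phi}(\tau^2v^2+|\nabla v|^2)\,dxdt\le C\iint e^{2\Phi}|\partial_tv-\Delta v|^2\,dxdt.
\end{equation}
\end{lm}
\begin{proof}
In this proof, only the constants $C_\lambda$ depend on $\lambda$. On $[r,1]$,
$$\tau\le\varphi'\le C_\lambda\tau,\qquad\max\{\lambda\varphi',\tau+Ks^{-2}\}\le\varphi''\le C_\lambda\tau^2/K,$$
and $|\varphi^{(2+j)}|\le C_\lambda(\tau/K)^j\varphi''$ for $j=1,2$. Hence, with the derivatives of $\varphi$ evaluated at $\psi$,
$$|\Delta^2\Phi|+|\Delta(\varphi''(\psi))|\le C_\lambda K^{-2}\varphi''\varphi'^2.$$
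Let $w=e^\Phi v$. Then $e^\Phi(\partial_t-\Delta)v=L_1w+L_2w$, where
$$L_1=-\Delta-|\nabla\Phi|^2,\qquad L_2=\partial_t+2\nabla\Phi\cdot\nabla+\Delta\Phi.$$
Put $I_0=\iint\varphi''\varphi'^2w^2$ and $I_1=\iint\varphi''|\nabla w|^2$. We integrate by parts and use $D^2\Phi=\varphi''\nabla\psi\otimes\nabla\psi+\varphi'D^2\psi$ to get
\begin{align*}
2\iint L_1w\,L_2w&=\iint4D^2\Phi(\nabla w,\nabla w)+\big(4D^2\Phi(\nabla\Phi,\nabla\Phi)-\Delta^2\Phi\big)w^2\\
&\ge(c-C\lambda^{-1}-C_\lambda K^{-2})I_0-C\lambda^{-1}I_1.
\end{align*}
Moreover, if $K$ is large in terms of $\lambda$,
$$I_1=\iint\varphi''wL_1w+\big(\varphi''|\nabla\Phi|^2+\tfrac12\Delta(\varphi''(\psi))\big)w^2\le\iint|L_1w|^2+3I_0.$$
We fix $\lambda$ large, and then $K_0$ large. This gives $I_0+I_1\le C\iint|L_1w+L_2w|^2$, which implies \eqref{4.1}.
\end{proof}

The gain $K\psi^{-2}$ allows us to localize \eqref{4.1} at the scale $r$. In this way we pass from $L^2$ to $L^1$ without losing a power of $r$. Put $\gamma_r=r^{-5/4}$.
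\begin{lm}\label{lm4.2}
For every small $r>0$, there is a function $k_r\ge0$ with
$$\int_\R k_r(t)e^{2\gamma_r|t|}\,dt\le\frac14$$
such that, for every solution $u$ of the heat equation in $(0,2\theta)\times G$ and every $t_0\in[\theta/4,7\theta/4]$,
$$\int_{\{\psi>8r\}}|u(t_0)|\,dx\le\int_0^{2\theta}k_r(t-t_0)\|u(t)\|_{L^1(G)}\,dt+e^{C/r}\|u\|_{L^2((0,2\theta)\times G_0)}.$$
\end{lm}
\begin{proof}
Fix $x_0$ with $\psi_0=\psi(x_0)>8r$, and set
$$\varrho=(\psi_0^2+|x-x_0|^2+|t-t_0|)^{1/2},\qquad\eta=(r/\varrho)^{N+4}e^{-3\gamma_r|t-t_0|}.$$
Since $\psi\le2\varrho$, we have $|\nabla\eta|\le C\eta/\psi$ and $|\Delta\eta|+|\partial_t\eta|\le C(\psi^{-2}+\gamma_r)\eta$. On a parabolic cylinder of radius $r$, the function $\eta$ varies by a bounded factor.

Let $\chi=\chi_1(\psi/r)\chi_2(x)\chi_3(t)$, with three smooth cutoffs. The first vanishes on $(-\infty,2]$ and equals $1$ on $[3,\infty)$. The second vanishes near $\overline{G_1}$ and equals $1$ outside $G_2$. The third has compact support in $(0,2\theta)$ and equals $1$ on $[\theta/8,15\theta/8]$. By density, \eqref{4.1} applies to $v=\eta\chi u$, and
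$$|(\partial_t-\Delta)v|\le C\big(\psi^{-1}|\nabla v|+(\psi^{-2}+\gamma_r)|v|\big)+\eta|(\partial_t-\Delta)(\chi u)|.$$
Take $\tau=K'/r$ with $K'\ge K$. On the support of $v$ we have $\psi^{-1}\le\tau$, and $\gamma_r^2\le r^{1/2}\tau^3$. So the terms in $v$ are absorbed once $K$ is fixed large and $r$ is small. We obtain
\begin{equation}\label{4.2}
\|\tau\psi^{-1}e^\Phi\eta\chi u\|_{L^2}\le C\|e^\Phi\eta(\partial_t-\Delta)(\chi u)\|_{L^2},
\end{equation}
with $C$ independent of $K'$.

We now use the interior estimate for the heat equation on $(t_0-r^2,t_0)\times B(x_0,r)$. If $B(x_0,r)$ meets $G_2$, it lies in $G_0$, and $|u(t_0,x_0)|\le Cr^{-(N+2)/2}\|u\|_{L^2((0,2\theta)\times G_0)}$. Otherwise $\chi=1$ on the cylinder, and \eqref{4.2} gives
\begin{equation}\label{4.3}
|u(t_0,x_0)|\le Cr^{2-(N+2)/2}(\psi_0/r)^{N+5}\big\|e^{\Phi-\varphi(\psi_0-r)}\eta\,(\partial_t-\Delta)(\chi u)\big\|_{L^2}.
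\end{equation}

The terms in which $\chi_1$ is differentiated are supported in $\{2r\le\psi\le3r\}$. There $\Phi-\varphi(\psi_0-r)\le-\tau\psi_0/2$. We cover their support by cylinders of size comparable to $r$ with bounded overlap, and apply the interior $L^1$ estimate on each. This bounds the $L^2$ norm of $\eta(r^{-2}|u|+r^{-1}|\nabla u|)$ on that support by $Cr^{-2-(N+2)/2}\iint\eta|u|$. So these terms contribute to \eqref{4.3} at most
$$C(\psi_0/r)^{N+5}e^{-K'\psi_0/(2r)}\,r^{-N-2}\iint\eta|u|\le Ce^{-K'}r^{-N-2}\iint\eta|u|.$$

For the other terms, we use $\Phi-\varphi(\psi_0-r)\le C\tau$ and interior estimates. Those in which $\chi_2$ is differentiated contribute at most $e^{C\tau}\|u\|_{L^2((0,2\theta)\times G_0)}$. The term with $\chi_3'$ is supported in $\{|t-t_0|\ge\theta/8\}$, and it contributes at most
$$e^{C\tau-\gamma_r\theta/9}\int_0^{2\theta}e^{-2\gamma_r|t-t_0|}\|u(t)\|_{L^1(G)}\,dt.$$
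We integrate in $x_0$, using $\varrho^2\ge r^2+|x-x_0|^2+|t-t_0|$. This gives the inequality with
$$k_r(t)=C\Big[e^{-K'}\frac{r^2}{(r^2+|t|)^2}+e^{CK'/r-\gamma_r\theta/9}\mathbbm 1_{\{|t|\le1\}}\Big]e^{-2\gamma_r|t|}.$$
It remains to fix $K'$ large and then take $r$ small.
\end{proof}

\subsection{An interpolation inequality}
\begin{prop}\label{prop4.1}
There exist $\ell_0,c_1\in(0,1)$ and $C>0$, depending only on $G$ and $G_0$, with the following property. Let $M\ge1$ and $0<\ell\le\ell_0$, and assume either
\begin{enumerate}
\item[(a)] $\gamma=c_1/\ell$, or
\item[(b)] $\gamma=\ell^{-5/4}$ and $M^2\ell^2\le\frac12\log(1/\ell)$.
\end{enumerate}
Then, for $M$-admissible coefficients and $0\le t\le T-2\theta$, every solution of \eqref{1.3} satisfies
\begin{equation}\label{4.4}
\X(t+\theta)\le Ce^{-\gamma\theta/2}\X(t)+e^{C/\ell}\Big(\E\int_t^{t+2\theta}\!\!\int_{G_0}z^2\,dxds\Big)^{1/2}.
\end{equation}
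\end{prop}
Note that case (a) places no restriction on the size of the convection.
\begin{proof}
We write the proof for $t=0$ and denote the last square root by $\mathcal O$. We take $\ell_0$ so small that $2\le\gamma\le\ell^{-2}$. Let $t_0$ maximize $e^{\gamma t}\X(t)$ on $[0,\theta]$. If $t_0\le\theta/2$ or $\X(t_0)=0$, then \eqref{4.4} follows from \eqref{2.5}. So we assume $t_0>\theta/2$ and normalize $\X(t_0)=1$. Then $\X(\theta)\le1$, and it suffices to prove $\mathcal O\ge e^{-C/\ell}$. By the choice of $t_0$ and by \eqref{2.5},
\begin{equation}\label{4.5}
\X(t)\le e^{\gamma|t-t_0|},\qquad0\le t\le2\theta.
\end{equation}
Put $h=\ell^2$ and $b=\sup_{[t_0-h,t_0]}\X_G$.

\smallskip\noindent\textbf{Step 1. A lower bound for the bulk mass.}
We prove that $b\ge c\ell$. We may assume $b\le1/4$. For $0\le s\le h$, write $D_s=D(t_0-s,t_0)$. By \eqref{2.5}, \eqref{2.6} and \eqref{4.5},
\begin{equation}\label{4.6}
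\E[D_sX(t_0)]+\E D_s^2\le C\gamma h,\qquad\E[X_\Gamma(t_0-s)X(t_0)]\ge1-C\ell-b\ge\tfrac12.
\end{equation}
Define
$$u_\pm=\int_0^h\!\!\int_\Gamma\Pi(s,\cdot,y)\,z_\Gamma(t_0-s,y)^\pm\,d\sigma(y)ds,\qquad U=\int_G\min\{u_+,u_-\}\,dx.$$
We have $u_++u_-=|u_+-u_-|+2\min\{u_+,u_-\}$. By \eqref{2.1} and \eqref{2.4}, it follows that
$$c\int_0^hs^{-1/2}X_\Gamma(t_0-s)\,ds\le X_G(t_0)+X_G(t_0-h)+2U.$$
Multiplying by $X(t_0)$ and taking expectations, we get
\begin{equation}\label{4.7}
c_2\ell\le b+\E[UX(t_0)],
\end{equation}
where $c_2>0$ depends only on $G$. It remains to bound the last term by $c_2\ell/2$.

In case (a), let $f^\pm$ start from $z(t_0-h)^\pm$. Since $f^\pm\ge z^\pm$, formula \eqref{2.4} for $f^\pm$ gives $f^\pm(t_0)\ge u_\pm$. Hence $U\le D_h$, and $\E[UX(t_0)]\le Cc_1\ell$ by \eqref{4.6}. We fix $c_1$ small.

In case (b), let $\varepsilon\in(0,1)$ and split $\Pi=\Pi_1+\Pi_2$, where $\Pi_1$ is the restriction of $\Pi$ to $\{s\ge\varepsilon^2h,\ |x-y|\le\ell/\varepsilon\}$. For $\ell$ small in terms of $\varepsilon$, \eqref{2.1} and the lower bound for $p_\Gamma$ give, for $s\le h$,
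$$\Pi_1\le C_\varepsilon\ell^{-2}p_\Gamma(s,\bar x,y)\mathbbm 1_{\{d(x)\le\ell/\varepsilon\}},\qquad\int_0^h\sup_y\int_G\Pi_2\,dx\,ds\le C\varepsilon\ell.$$
Let $A_\pm$ be the sets of Lemma \ref{lm2.2} at time $t_0$. We bound the minimum of the $\Pi_1$ parts of $u_+$ and $u_-$ by the first when $\bar x\in A_-$, and by the second when $\bar x\in A_+$. Using \eqref{2.7} and \eqref{4.6}, we obtain
\begin{align*}
\|U\|&\le C\varepsilon\ell+C_\varepsilon\ell\sup_{s\le h}\sum_\pm\Big\|\int_{A_\mp}e^{s\Delta_\Gamma}\big(z_\Gamma(t_0-s)^\pm\big)\,d\sigma\Big\|\\
&\le C\varepsilon\ell+C_\varepsilon\ell\big(e^{M^2h/4}(\gamma h)^{1/4}+\ell\big).
\end{align*}
By (b), $e^{M^2h/4}(\gamma h)^{1/4}\le\ell^{-1/8}\ell^{3/16}=\ell^{1/16}$. We fix $\varepsilon$ small and then $\ell_0$ small. In both cases, \eqref{4.7} gives $b\ge c_2\ell/2$.

\smallskip\noindent\textbf{Step 2. An upper bound for the bulk mass.}
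Let $0<r\le\ell$, so that $\gamma\le\gamma_r$, and put
$$\beta=\sup_{0\le t\le2\theta}e^{-2\gamma_r|t-t_0|}\X_G(t).$$
For $t\notin[\theta/4,7\theta/4]$, the quantity under the supremum is at most $e^{-\gamma_r\theta/4}\le Cr$, by \eqref{4.5}. For the other values of $t$, we use \eqref{2.2} and \eqref{2.4} with the time step $1/\gamma_r$ to get
$$\Big\|\int_{\{\psi\le8r\}}|z(t)|\,dx\Big\|\le Cr^2\gamma_r\X_G(t-\gamma_r^{-1})+Cr\sup_{0\le s\le1/\gamma_r}\X(t-s).$$
We add the estimate of Lemma \ref{lm4.2}, applied to each path. By Minkowski's inequality and \eqref{4.5},
$$\beta\le\big(\tfrac14+Cr^{3/4}\big)\beta+Cr+e^{C/r}\mathcal O.$$
Hence $\beta\le Cr+2e^{C/r}\mathcal O$. If $\gamma_rh\le1$, we conclude that
$$c_2\ell/2\le b\le e^2\beta\le Cr+Ce^{C/r}\mathcal O.$$
We choose $r=c_3\ell$, with $c_3$ so small that $Cr\le c_2\ell/4$. After reducing $\ell_0$, we do have $\gamma_rh\le1$. Thus $\mathcal O\ge e^{-C/\ell}$, as required.
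\end{proof}

\subsection{Proof of Theorem \ref{thm1.3}}
Let $\mathcal O^2=\E\int_{Q_0}z^2\,dxdt$. By \eqref{1.4}, we may assume $\mathcal O>0$. Put
$$\alpha_j=\log^+\big(\X(j\theta)/\mathcal O\big).$$
Estimate \eqref{1.4} on $(0,\theta)$ gives $\alpha_1\le CM^2$. For $(j+2)\theta\le T$, Proposition \ref{prop4.1} gives, with a fixed $C_2\ge1$,
\begin{equation}\label{4.8}
\alpha_{j+1}\le C_2+\max\{\alpha_j-\gamma\theta/2,\ C_2/\ell\}.
\end{equation}

We first use case (b), with $1/\ell=\max\{2\widetilde M,(2\alpha_j/\theta)^{4/5}\}$. This is allowed for large $M$, since $M^2\ell^2\le\frac14\log M\le\frac12\log(1/\ell)$. We get $\alpha_{j+1}\le C(\widetilde M+\alpha_j^{4/5})$. Since $2(4/5)^4<1$, four steps yield $\alpha_5\le C\widetilde M$.

We then use case (a), with $1/\ell=1/\ell_0+\alpha_j/(2C_2)$. Now \eqref{4.8} gives
$$\alpha_{j+1}\le\kappa\alpha_j+C,\qquad\kappa=1-\frac{c_1\theta}{4C_2}\in(1/2,1).$$
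Let $j_*\ge7$ be the largest integer with $(j_*+1)\theta\le T$. Then
$$\alpha_{j_*}\le C+C\kappa^{j_*-5}\widetilde M\le C+Ce^{-cT}\widetilde M.$$
By \eqref{2.5}, $\X(T-\theta)+\X(T)\le C\X(j_*\theta)\le Ce^{\alpha_{j_*}}\mathcal O$. Lemma \ref{lm2.3} with $t=T-\theta$ finishes the proof.\qed

\section{Proof of Theorem \ref{thm1.1}}\label{sec5}
By It\^o's formula, the solutions of \eqref{1.1} and \eqref{1.3} satisfy
\begin{equation}\label{5.1}
\E\langle y_T,z(T)\rangle_{\mathbb L^2}-\E\langle y(0),z(0)\rangle_{\mathbb L^2}=\E\int_{Q_0}uz\,dxdt.
\end{equation}
Let $q'$ be the conjugate exponent of $q\in\{2,\infty\}$.

\smallskip\noindent\textbf{Step 1. The upper bounds.}
We have $|\E\langle y_T,z(T)\rangle_{\mathbb L^2}|^2\le\E|y_T|_q^2\;\E|z(T)|_{q'}^2$. By Theorem \ref{thm1.3}, the map $z|_{Q_0}\mapsto\E\langle y_T,z(T)\rangle_{\mathbb L^2}$ is therefore a bounded linear functional on a subspace of $L^2_{\mathcal F}(0,T;L^2(G_0))$. Let $u$ be its Riesz representative in the closure of this subspace. Then \eqref{5.1} gives $y(0)=0$, and the bound on the norm of the functional gives the upper bounds in \eqref{1.2}.

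\smallskip\noindent\textbf{Step 2. The lower bounds for $T\le c\log M$.}
Let $z$ be a deterministic solution of \eqref{1.3} for $M$-admissible coefficients. Take $y_T=z(T)$ if $q=2$, and $y_T=\operatorname{sgn}z(T)$ if $q=\infty$. Inserting a null control in \eqref{5.1}, we find
\begin{equation}\label{5.2}
|z(T)|_{q'}^2\le\mathcal K_q(T,M)\int_{Q_0}z^2\,dxdt.
\end{equation}
Since $|z(T)|_2\ge c|z(T)|_1$, Theorem \ref{thm1.2} gives both lower bounds.

\smallskip\noindent\textbf{Step 3. The lower bounds for $T>c\log M$.}
After enlarging $C$, we have $e^{-CT}\widetilde M\le1$ in this range. So it suffices to show that $\mathcal K_\infty\ge c$ and $\mathcal K_2\ge cM^{N-1}$.

Fix a Morse function $g$ on $\Gamma$ and extend it harmonically to $G$. Take $b_1=-1$, $b_2=0$ and $B_\Gamma=M\nabla_\Gamma g/|\nabla_\Gamma g|$. The semigroup of \eqref{1.3} is then compact and positive, and it does not decrease the mass of nonnegative data. By the Krein--Rutman theorem, its generator has an eigenfunction $f\ge0$ with an eigenvalue $\lambda\ge0$. As $\Delta f=\lambda f\ge0$, the function $f$ is bounded by the harmonic extension of $f_\Gamma$. We may thus normalize $\int_\Gamma f_\Gamma\,d\sigma=1$, and then $|f|_1+\sup_{G_0}f\le C$.

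Testing the eigenvalue equation with $1$ gives $\lambda|f|_1=1$, so $c\le\lambda\le1$. Testing it with $g$ gives
$$M\int_\Gamma f_\Gamma|\nabla_\Gamma g|\,d\sigma=\int_\Gamma f_\Gamma(\Delta_\Gamma g-\partial_\nu g+g)\,d\sigma-\lambda\langle f,g\rangle_{\mathbb L^2}\le C.$$
The critical points of $g$ are nondegenerate and finite in number. Hence half of the mass of $f_\Gamma$ lies within distance $C/M$ of them, and the Cauchy--Schwarz inequality gives $|f|_2^2\ge cM^{N-1}$. The solution $z=e^{\lambda(t-T)}f$ therefore satisfies
$$\int_{Q_0}z^2\,dxdt\le C,\qquad|z(T)|_1\ge1,\qquad|z(T)|_2^2\ge cM^{N-1}.$$
Together with \eqref{5.2}, this proves Theorem \ref{thm1.1}.\qed

\end{document}
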